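# The Price of Conditioning in Sequential Estimation of Linear Regression Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential estimation of $n$ regression coefficients is considered with i.i.d. regressors and Gaussian noise of known variance. Yılmaz, Moustakides and Wang replace the hard problem of controlling the error covariance by the easy problem of controlling it conditionally on the regressors. We determine how much average stopping time this can cost, in the worst case over regressor laws, relative to the best sequential estimator that knows the law. For the trace, the factor is exactly $2$. For the Frobenius norm it is at most $9/4$, and networks of $n$ sensors approach this value as $n\to\infty$. For the spectral norm it is $(1+o(1))\log n/\log\log n$. More generally, we associate an index $\tau$ with every monotone norm and bound the factor by $(1+o(1))\tau$ as $\tau\to\infty$. No estimator that is valid for all regressor laws has an asymptotically smaller factor. This lower bound holds for every monotone norm with $n$ observations per time step, and for every Schatten norm with one.

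## I. Introduction

We wish to estimate $X\in\mathbb R^n$ to a prescribed accuracy, as early as possible, from the observations
$$Y_t=H_t^TX+W_t,\qquad t=1,2,\dots \tag{1}$$
The regressors $H_t\in\mathbb R^{n\times d}$ are observed and are i.i.d. with law $\mu$. The noise vectors $W_t\sim\mathcal N(0,I_d)$ are i.i.d. and independent of the regressors. The case $d=1$ is ordinary regression. The case $d=K$ includes a network of $K$ sensors whose data are normalized by their noise levels.

Accuracy is measured by a function $f$ of the error covariance, and [1] studies two ways to impose it. The *unconditional* problem constrains the covariance itself. For the trace, and for stopping times that depend only on the regressors, it leads to a Bellman equation in $n(n+1)/2$ variables that requires knowledge of $\mu$. The *conditional* problem constrains the covariance given the regressors. Its solution is a threshold rule that does not use $\mu$, and the decentralized scheme of [1] is built on this rule. It is observed in [1] that the conditional rule stops later on average, but the loss is not bounded.

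Stopping on the observed Fisher information goes back to [2]. For a scalar parameter, its optimality was studied in continuous time in [3] and under the conditional constraint in [4]. For a fixed sample size, the minimax risk and minimax quantile risk of random-design regression were found in [5] and [6]. These works do not bound the ratio between the two sequential problems, and we know of no earlier distribution-free bound on it.

We call the worst-case ratio the *price of conditioning*. The competing estimator may know $\mu$, be biased, randomize, and use the responses in deciding when to stop. Our results are as follows.

| Accuracy function | Price, for all $n$ and $d$ | Further sharpness |
|---|---|---|
| Trace | exactly $2$ | |
| Frobenius norm | between $2$ and $9/4$ | tends to $9/4$ as $d=n\to\infty$ |
| Schatten $p$-norm, $p<\infty$ | at most $\lceil p\rceil+\lceil p\rceil^{-\lceil p\rceil}$ | tends to this value as $d=n\to\infty$ |
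| Spectral norm | between $\tau-\frac13$ and $\tau+2$, where $\tau^\tau=n$ | |
| Any monotone norm, with index $\tau\to\infty$ | at most $(1+o(1))\tau$ | equals $(1+o(1))\tau$ if $d\ge n$ |

We also show that a large price is the price of not knowing $\mu$. Suppose an estimator meets only the unconditional constraint, but does so for all regressor laws. Then it loses a factor $(1-o(1))\tau$ on some law, provided that $d\ge n$ or that $f$ is a Schatten norm.

The upper bounds rest on lower-tail estimates for sums of random positive definite matrices. The usual estimates, such as [7], [8], use boundedness or positive moments of the summands. Here only the mean of their inverses is controlled, and the norm is arbitrary. We use Lieb's theorem [9] in the manner of Tropp [7], together with a factorization argument of Pisier [10]. A counting argument along nested subspaces connects the two.

Section II gives the definitions. Section III proves the upper bounds, Section IV proves the lower bounds, and Section V concludes. We write $\preceq$ for the positive semidefinite order, $\|\cdot\|_p$ for the Schatten $p$-norm, and $e_1,\dots,e_n$ for the standard basis. Logarithms are natural.

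## II. Background

An *accuracy function*, or monotone norm, is a finite function $f$ on positive semidefinite matrices that is monotone, subadditive, positively homogeneous, and zero only at $0$. We normalize the target accuracy to $1$. Any convex monotone $f$ with a target $C>f(0)$ and a bounded set $\{f\le C\}$ reduces to this case, by passing to the gauge of that set.

The formula $S\mapsto\inf\{f(A):A\succeq0,\ A\succeq S\}$ extends $f$ to a sublinear function on symmetric matrices that vanishes for $S\preceq0$. Hence
$$f(A)=\max_{L\in\mathcal L}\operatorname{Tr}(LA) \tag{2}$$
for a compact set $\mathcal L$ of positive semidefinite matrices. In particular, $f$ is continuous and convex, and $\{f\le1\}$ is bounded.

Let $U_t=\sum_{s\le t}H_sH_s^T$. Throughout, regressor laws are nondegenerate: no $v\neq0$ satisfies $H_1^Tv=0$ almost surely. The strong law, applied to truncated summands, then gives $\lambda_{\min}(U_t)\to\infty$. No moment assumption is made.

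A *sequential estimator* consists of a stopping time $\mathcal S\ge1$ and an estimate $\hat X$. Both may use all past regressors and responses, as well as an independent random seed. The estimator is *feasible* for $\mu$ if, for every $X\in\mathbb R^n$, it stops almost surely and
$$f\big(\mathsf E_X[(\hat X-X)(\hat X-X)^T]\big)\le1. \tag{3}$$
Its *cost* is $\sup_X\mathsf E_X[\mathcal S]$. Let $T^*(\mu)$ be the infimum of the costs of feasible estimators. An estimator is *universal* if it is feasible for every $\mu$.

The conditional rule of [1] stops at
$$\mathcal T=\min\{t:\ U_t\succ0,\ f(U_t^{-1})\le1\}$$
and reports the least squares (LS) estimate. Its conditional error covariance is $U_{\mathcal T}^{-1}$, so it is universal by convexity of $f$. Define
$$\kappa_d(f)=\sup_\mu\frac{\mathsf E[\mathcal T]}{T^*(\mu)},\qquad 
\kappa_d^\circ(f)=\inf_{\text{universal estimators}}\ \sup_\mu\frac{\text{cost under }\mu}{T^*(\mu)}.$$
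Thus $\kappa_d$ is the price of conditioning, and $1\le\kappa^\circ_d\le\kappa_d$.

Both quantities are governed by an analogue of the lower $q$-estimate constant of a Banach lattice. For $q\ge1$, let
$$\nu_q=\sup\Big\{\sum_jf(A_j)^q:\ A_j\succeq0,\ f\Big(\sum_jA_j\Big)\le1\Big\}, \tag{4}$$
where the families are finite. If $M=\sum_jA_j$ has pseudoinverse $M^+$, then $A_j\preceq\operatorname{Tr}(M^+A_j)M$. It follows that $1\le\nu_q\le\nu_1\le n$. As a function of $q$, $\nu_q$ is nonincreasing, convex and lower semicontinuous, hence continuous. The *index* of $f$ is the unique $\tau\ge1$ with
$$\nu_\tau=\tau^\tau .$$

For $f=\|\cdot\|_p$ and $q\le p$, McCarthy's inequality $\operatorname{Tr}A^q+\operatorname{Tr}B^q\le\operatorname{Tr}(A+B)^q$, valid for $A,B\succeq 0$ [11], gives
$$\sum_j\|A_j\|_p^q\le\sum_j\operatorname{Tr}A_j^q\le\operatorname{Tr}M^q\le n^{1-q/p}.$$
Equality holds for $A_j=n^{-1/p}e_je_j^T$. Therefore
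$$\nu_q=n^{(1-q/p)^+},\qquad \tau\le p,\qquad \tau=n^{1/\tau-1/p}. \tag{5}$$
For the spectral norm, $\tau^\tau=n$, so $\tau\sim\log n/\log\log n$. The same holds for the largest variance $f(A)=\max_iA_{ii}$.

We write $\omega_\tau=\log\log\tau/\log\tau$. Bounds containing $O(\omega_\tau)$ refer to $\tau\to\infty$ and have absolute constants, independent of $n$, $d$ and $f$.

## III. Upper Bounds on the Price of Conditioning

We first remove the responses from the stopping rule. The proof combines the classical use of diffuse priors in sequential minimax estimation [12] with weak compactness of randomized stopping times [13].

**Lemma 1.** *Let a sequential estimator be feasible for each of finitely many laws. Then there is a single randomized stopping time $\mathcal R\in\{1,2,\dots,\infty\}$, depending only on the regressors and a seed, with the following properties under each of these laws. Its mean is at most the cost of the estimator, $U_{\mathcal R}$ is almost surely invertible on $\{\mathcal R<\infty\}$, and*
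$$f\big(\mathsf E[U_{\mathcal R}^{-1}\mathbf 1_{\{\mathcal R<\infty\}}]\big)\le1 .$$

*Proof.* Give $X$ the prior $\mathcal N(0,\delta^{-1}I)$. Let $\phi_t^\delta(H_1,\dots,H_t)$ be the probability that $\mathcal S=t$, taken over $X$, the noise and the seed. This function does not involve the regressor law.

Given the history at time $t$, the covariance of $X$ is $(U_t+\delta I)^{-1}$. The prior average of the error matrix in (3) therefore dominates $\sum_t\mathsf E[\phi^\delta_t(U_t+\delta I)^{-1}]$. By convexity and monotonicity of $f$, under each law and for all $m$ and $\epsilon\ge\delta$,
$$f\Big(\sum_{t\le m}\mathsf E[\phi_t^\delta(U_t+\epsilon I)^{-1}]\Big)\le1,\qquad m-\sum_{t\le m}(m-t)\mathsf E[\phi_t^\delta]\le\text{cost}. \tag{6}$$
The left side of the second inequality is $\mathsf E[\min(\mathcal S,m)]$.

Let $\bar\mu$ be the average of the laws. Along a diagonal subsequence $\delta\to0$, each $\phi_t^\delta$ has a weak-* limit $\phi_t$ in $L^\infty(\bar\mu^{\otimes t})$. Almost everywhere, these limits are nonnegative and sum to at most $1$. They satisfy (6), because each law is absolutely continuous with respect to $\bar\mu$.

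Let $\mathcal R$ be the first $t$ at which $\phi_1+\dots+\phi_t$ exceeds an independent uniform variable on $[0,1]$. Letting $m\to\infty$ and then $\epsilon\to0$ in (6) gives the claims by monotone convergence. Invertibility follows because $\{f\le1\}$ is bounded. ∎

Let $P_1,P_2,\dots$ be i.i.d. positive definite matrices with finite mean $M$. Define their harmonic means and an associated passage time by
$$B_k=k\,(P_1^{-1}+\dots+P_k^{-1})^{-1},\qquad N=\min\{k:f(B_k)\le k\}.$$
Since $B_k/k$ decreases with $k$, we have $\{N>k\}=\{f(B_k)>k\}$.

**Lemma 2.** *For every $d$, $\kappa_d(f)\le\sup\mathsf E[N]$, where the supremum is over all laws of $P_1$ with $f(M)\le1$.*

*Proof.* Take a feasible estimator of finite cost, and let $\mathcal R$ be given by Lemma 1. Run $\mathcal R$ repeatedly on consecutive blocks of data, with fresh seeds. Let $\mathcal R_i$ be the length of block $i$, and let $P_i$ be the inverse of the sum of $H_tH_t^T$ over that block. The pairs $(\mathcal R_i,P_i)$ are i.i.d., and $f(\mathsf E[P_1])\le1$.

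At the end of block $N$ we have $U_t^{-1}=B_N/N$, so $\mathcal T\le\mathcal R_1+\dots+\mathcal R_N$. The event $\{N\ge i\}$ is independent of $\mathcal R_i$. Hence $\mathsf E[\mathcal T]\le\mathsf E[N]\,\mathsf E[\mathcal R]$. ∎

Although $P_1$ is only assumed to have one moment, $B_k$ has $k$ moments.

**Lemma 3.** *For $1\le r\le k$, we have $\mathsf E\|B_k\|_r^k\le\|M\|_r^k$.*

*Proof.* Operator concavity of the logarithm gives $\log B_k\preceq k^{-1}\sum_i\log P_i$. Put $\alpha=r/k\le1$. Since the trace exponential is monotone,
$$\|B_k\|_r^k\le\Phi(P_1,\dots,P_k):=\Big[\operatorname{Tr}\exp\Big(\sum_{i=1}^k\log P_i^\alpha\Big)\Big]^{1/\alpha}.$$
Lieb's theorem [9, Theorem 6] states that $A\mapsto\operatorname{Tr}\exp(S+\log A)$ is concave on positive definite matrices for every symmetric $S$. This map is also monotone, so its composition with the operator concave map $P\mapsto P^\alpha$ is concave.

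Consequently, in each argument separately, $\Phi$ is positive, quasi-concave and homogeneous of degree one. It is therefore concave in each argument. Applying Jensen's inequality $k$ times gives $\mathsf E[\Phi]\le\Phi(M,\dots,M)=\|M\|_r^k$. ∎

### A. Schatten Norms

Summing the tail bounds from Lemma 3 does not give the sharp constants. We instead use a single moment to control all large values of $N$ at once.

**Theorem 1.** *Let $f=\|\cdot\|_p$ with $1\le p\le\infty$. For all $n$, $d$ and every integer $m\ge1$,*
$$\kappa_d(f)\le m+\nu_m/m^m .$$
*In particular, $\kappa_d(f)\le\tau+2$. If $p<\infty$, then also $\kappa_d(f)\le\lceil p\rceil+\lceil p\rceil^{-\lceil p\rceil}$.*

*Proof.* Assume $\|M\|_p\le1$. Lemma 3 with $r=\min(p,m)$, together with (5), gives
$$\mathsf E\|B_m\|_p^m\le\|M\|_r^m\le\nu_m. \tag{7}$$
Thus $\mathsf P(N>m)\le n/m^m$ for every $m$, and $N$ is almost surely finite.

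Let $k\ge m$. For an $m$-element set $J\subseteq\{1,\dots,k\}$, let $B_J$ be the harmonic mean of $(P_i)_{i\in J}$. The matrix $B_k^{-1}$ is the average of the matrices $B_J^{-1}$. The map $Q\mapsto\|Q^{-1}\|_p^m$ is convex, because inversion is operator convex. Hence $\|B_k\|_p^m$ is at most the average of the $\|B_J\|_p^m$.

The event
$$\{N=k+1\}=\{f(B_k)>k,\ f(B_{k+1})\le k+1\}$$
is invariant under permutations of $P_1,\dots,P_k$. Integrating over it, we obtain
$$k^m\,\mathsf P(N=k+1)\le\mathsf E\big[\|B_m\|_p^m\mathbf 1_{\{N=k+1\}}\big].$$
Bernoulli's inequality gives $k+1-m\le(k/m)^m$. Summing over $k\ge m$ and using (7) yields $\mathsf E[(N-m)^+]\le\nu_m/m^m$.

Lemma 2 now proves the first claim. The other two follow by taking $m=\lceil\tau\rceil$ and $m=\lceil p\rceil$. ∎

### B. General Accuracy Functions

A general $f$ depends on eigenvectors as well as eigenvalues, so Lemma 3 does not control it directly. The following estimate, proved in the Appendix, takes its place.

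**Lemma 4.** *Let $f$ be an accuracy function with $f(M)\le1$. If $q\ge1$, $0<\epsilon\le1$ and $k\ge(1+\epsilon)q$, then*
$$\mathsf E[f(B_k)]\le64\,\epsilon^{-2}(6q\nu_q)^{1/k}.$$

**Theorem 2.** *For all $n$, $d$ and every accuracy function $f$, the price $\kappa_d(f)$ is at most an absolute constant times $\tau$. Moreover,*
$$\kappa_d(f)\le(1+O(\omega_\tau))\,\tau .$$

*Proof.* Apply Lemma 4 with $q=\tau$. Since $(6\tau)^{1/\tau}\le6$ and $1/(1+\epsilon)\le1-\epsilon/2$, Markov's inequality gives
$$\beta:=\mathsf P(N>k)\le384\,\epsilon^{-2}\tau^{1-\epsilon/2}/k\qquad\text{for }k\ge(1+\epsilon)\tau .$$
If $N>lk$, then each of the first $l$ disjoint groups of $k$ matrices has a harmonic mean $B$ with $f(B)>k$. Hence $\mathsf P(N>lk)\le\beta^l$, and $\mathsf E[N]\le k/(1-\beta)$.

Taking $\epsilon=1$ and $k=\lceil768\tau\rceil$ gives $\beta\le1/2$, and Lemma 2 yields the first claim. For large $\tau$, take $\epsilon=6\omega_\tau$ and $k=\lceil(1+\epsilon)\tau\rceil$. Then $\tau^{-\epsilon/2}=(\log\tau)^{-3}$, so $\beta=O(1/\log\tau)$. This yields the second claim. ∎

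## IV. Lower Bounds and Universal Estimators

In the examples below, any given direction is only rarely observed poorly, so the unconditional constraint is met early. When there are many directions, however, one of them is likely to remain poorly observed for much longer. A universal estimator cannot distinguish this from a permanent weakness in that direction.

### A. Vector Observations

Assume $d\ge n$. Take finitely many matrices $D_j\succeq0$ and probabilities $\theta_j\in(0,1)$ with $f(\sum_j\theta_jD_j)<1$. Let the $\xi_{t,j}$ be independent Bernoulli$(\theta_j)$ variables, and set
$$H_t=\Big(\eta I+\sum_j\xi_{t,j}D_j\Big)^{-1/2}, \tag{8}$$
adding zero columns if $d>n$. The LS estimate at time $1$ has covariance $\eta I+\sum_j\theta_jD_j$. Thus $T^*=1$ for small $\eta>0$.

We say that $j$ *survives* to time $t$ if $\xi_{1,j}=\dots=\xi_{t,j}=1$. In that case $U_t\preceq t(\eta I+D_j)^{-1}$, and so
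$$U_t^{-1}\succeq D_j/t. \tag{9}$$
The next proof uses the standard second-moment comparison with a mixture of alternatives.

**Proposition 1.** *If $d\ge n$, then for every accuracy function $f$, every integer $k\ge1$ and every $\rho>1$,*
$$\kappa^\circ_d(f)\ge(k+1)\Big(1-\frac k\rho-\sqrt{\rho^k/\nu_k}\Big).$$

*Proof.* Take nonzero $A_j\succeq0$ with $f(\sum_jA_j)<1$. Put $\theta_j=f(A_j)/\rho$ and $D_j=A_j/\theta_j$, so that $f(D_j)=\rho$. Let $\mu$ be the law (8), and let $\mu_j$ be the law obtained by setting $\xi_{t,j}=1$ for all $t$. Apply Lemma 1 to a universal estimator and all of these laws.

Under $\mu_j$, inequality (9) always holds. Lemma 1 therefore gives $\mathsf P_j(\mathcal R\le k)\le k/\rho$.

Under $\mu$, let $\Lambda$ be the number of indices that survive to time $k$. Its mean is $\lambda=\sum_j\theta_j^k$, and its variance is at most $\lambda$. Conditioned on the survival of $j$, the first $k$ regressors have law $\mu_j^{\otimes k}$. Hence
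$$\mathsf E[\Lambda\mathbf 1_{\{\mathcal R\le k\}}]=\sum_j\theta_j^k\,\mathsf P_j(\mathcal R\le k)\le\lambda k/\rho .$$
It follows that
$$\mathsf P(\mathcal R\le k)\le k/\rho+\mathsf E|1-\Lambda/\lambda|\le k/\rho+\lambda^{-1/2}.$$
The cost under $\mu$ is at least $(k+1)\mathsf P(\mathcal R>k)$, while $T^*(\mu)=1$. By (4), $\lambda$ can be made arbitrarily close to $\nu_k/\rho^k$. ∎

**Theorem 3.** *If $d\ge n$, then for every accuracy function $f$,*
$$(1-O(\omega_\tau))\,\tau\le\kappa_d^\circ(f)\le\kappa_d(f)\le(1+O(\omega_\tau))\,\tau .$$
*Moreover, for all values of $\tau$, both ratios lie between two positive absolute constants times $\tau$.*

*Proof.* For large $\tau$, choose
$$\rho=\tau\log\tau,\qquad k=\Big\lfloor\frac{\tau\log\tau}{\log\rho}\Big\rfloor-1. \tag{10}$$
Then $1\le k\le\tau$, so $\nu_k\ge\tau^\tau\ge\rho^{k+1}$. Also $k/\rho\le1/\log\tau$ and $k+1\ge(1-\omega_\tau)\tau-1$. Proposition 1 gives the lower bound. For bounded $\tau$, we use $\kappa_d^\circ\ge1$. The upper bounds are Theorem 2. ∎

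The same construction shows that the dimension-free constants in Theorem 1 are exact.

**Theorem 4.** *Let $1\le p<\infty$, $m=\lceil p\rceil$ and $d=n$. Then*
$$\lim_{n\to\infty}\kappa_n(\|\cdot\|_p)=m+m^{-m},\qquad \liminf_{n\to\infty}\kappa_n^\circ(\|\cdot\|_p)\ge m .$$

*Proof.* Fix $a\in(0,1)$. In (8), take
$$D_1=\frac ma\,e_1e_1^T,\quad\theta_1=\frac{a^2}m,\qquad D_j=m\,e_je_j^T,\quad\theta_j=\frac{1-a}{m\,n^{1/p}}\quad(2\le j\le n).$$
The triangle inequality gives $\|\sum_j\theta_jD_j\|_p<1$.

If some $j\ge2$ survives to time $m-1$, then $\mathcal T\ge m$ by (9); for $m=1$ this is automatic. The probability of this event tends to one, since $m-1<p$ implies $(n-1)\theta_2^{m-1}\to\infty$. If index $1$ survives to time $m$, then $\mathcal T\ge m+1$. Thus
$$\liminf_{n\to\infty}\mathsf E[\mathcal T]\ge m+(a^2/m)^m .$$
Letting $a\to1$ and using Theorem 1 proves the first claim.

The second claim is trivial for $m=1$. Otherwise, take $k=m-1$ in Proposition 1, let $n\to\infty$ using (5), and then let $\rho\to\infty$. ∎

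In this proof the regressor matrices can all be taken diagonal with independent entries. They describe $n$ independent sensors, each observing one coefficient through a fading gain.

### B. Scalar Observations

The next theorem uses regressors with at most one nonzero column. It therefore applies to the basic model $d=1$.

**Theorem 5.** *For all $n,d\ge1$, the following hold.*

*(a) Every accuracy function satisfies $\kappa_d(f)\ge2$. In particular, $\kappa_d(\operatorname{Tr})=2$.*

*(b) For $1\le p\le\infty$, we have $\tau-\frac13\le\kappa_d(\|\cdot\|_p)\le\tau+2$.*

*(c) For $1\le p\le\infty$, we have $\kappa_d^\circ(\|\cdot\|_p)\ge(1-O(\omega_\tau))\tau$. For fixed $p<\infty$, also $\liminf_{n\to\infty}\kappa_d^\circ(\|\cdot\|_p)\ge p$.*

*Proof.* The upper bounds come from Theorem 1.

(a) Let $c=f(e_1e_1^T)$, $a\in(0,1)$ and $g\ge f(I)/(1-a)$. With probability $\epsilon$, let $H_t=h_te_1$, where $h_t^2=ca$ with probability $a^2$ and $h_t^2=g$ otherwise. With probability $1-\epsilon$, let $H_t=\sqrt g\,e_i$ with $i$ uniform on $\{2,\dots,n\}$, or $H_t=0$ if $n=1$.

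Stop when every axis has appeared, and use LS. The covariance is at most $(a/c)e_1e_1^T+I/g$, so this estimator is feasible. Its cost is $(1+o(1))/\epsilon$ as $\epsilon\to0$.

If the first appearance of axis $1$ has $h_t^2=ca$, the conditional rule must wait for a second appearance. Hence $\mathsf E[\mathcal T]\ge(1+a^2)/\epsilon$. Let $\epsilon\to0$ and then $a\to1$.

(b) Fix $\rho>1$ and $0<\theta<n^{-1/p}/\rho$. Choose $g$ with $\theta\rho+1/g\le n^{-1/p}$. For a large integer $\ell$, let $H_t=h_te_{i_t}$, with $i_t$ uniform on $\{1,\dots,n\}$. Independently of $i_t$, the observation is *weak* with probability $\theta^{1/\ell}$, in which case $h_t^2=1/(\rho\ell)$. Otherwise $h_t^2=g$. Call this law $\mu$.

Stop when every axis has appeared $\ell$ times, and use LS. The covariance is diagonal, with entries at most $\theta\rho+1/g$, so this estimator is feasible. The time of the $\ell$-th appearance of a given axis has mean $n\ell$ and variance at most $n^2\ell$. Therefore
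$$T^*(\mu)\le(1+o(1))\,n\ell\qquad(\ell\to\infty). \tag{11}$$

Let $t=\lfloor sn\ell\rfloor$ with $s>0$, and let $\ell_j$ count the appearances of axis $j$ up to time $t$. Then $\ell_j/\ell\to s$ in probability. Say that $j$ survives if all these appearances are weak. Given the axes $i_1,\dots,i_t$, the survival events are independent, with probabilities $\theta^{\ell_j/\ell}$.

A surviving axis has $(U_t)_{jj}=\ell_j/(\rho\ell)$, and $\mathcal T>t$ if this is less than $1$. Hence, for $s<\rho$,
$$\liminf_{\ell\to\infty}\mathsf P(\mathcal T>t)\ge1-(1-\theta^s)^n .$$
Fatou's lemma and (11) give $\kappa_d\ge\int_0^\rho(1-e^{-n\theta^s})\,ds$.

If $\tau\ge2$, take $\rho=\tau$ and let $\theta\uparrow n^{-1/p}/\tau=n^{-1/\tau}$. Substituting $x=n^{1-s/\tau}$ and using $\log n\ge\tau\log\tau$, we get
$$\kappa_d\ge\tau-\frac{\tau}{\log n}\int_1^\infty\frac{e^{-x}}x\,dx\ge\tau-\frac{0.22}{\log\tau}\ge\tau-\frac13 .$$
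If $\tau<2$, use (a).

(c) Keep the law $\mu$ of part (b), with general $\rho$ and $\theta$. Let $\mu_j$ be the law under which every appearance of axis $j$ is weak. Apply Lemma 1 to a universal estimator and the laws $\mu,\mu_1,\dots,\mu_n$.

Fix real numbers $1\le k\le p$ and $0<s<k$, and keep $t=\lfloor sn\ell\rfloor$. The event $G=\{\max_j\ell_j\le k\ell\}$ has probability tending to one. Under $\mu_j$, we have $(U_{\mathcal R}^{-1})_{jj}\ge\rho/k$ on $G\cap\{\mathcal R\le t\}$. Since $\|A\|_p\ge A_{jj}$, Lemma 1 gives
$$\mathsf P_j(G\cap\{\mathcal R\le t\})\le k/\rho .$$

On the first $t$ regressors, the mixture $n^{-1}\sum_j\mathsf P_j$ has density
$$\frac1n\sum_j\theta^{-\ell_j/\ell}\,\mathbf 1_{\{j\text{ survives}\}}$$
with respect to $\mathsf P$. Given any axes for which $G$ holds, this density has mean $1$ and variance at most $1/(n\theta^k)$. As in Proposition 1,
$$\mathsf P(\mathcal R\le t)\le k/\rho+(n\theta^k)^{-1/2}+o(1).$$
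Use (11), and let $\ell\to\infty$, $s\uparrow k$ and $\theta\uparrow n^{-1/p}/\rho$. By (5),
$$\kappa_d^\circ\ge k\Big(1-\frac k\rho-\sqrt{\rho^k/\nu_k}\Big).$$
The choice (10) has $k\le\tau\le p$ and proves the first claim. The second is trivial for $p=1$. For $p>1$, fix $k<p$, and let $n\to\infty$, $\rho\to\infty$ and $k\uparrow p$, in this order. ∎

### C. Discussions

Every competitor constructed above is an LS estimator whose stopping time depends only on the regressors. The bounds on $\kappa_d$ therefore also hold when $T^*$ is restricted to the class used in [1]. For the mean squared error, solving the Bellman equation of [1] can save at most half of the average stopping time in any dimension, and it can save arbitrarily close to half.

The independence of the regressors cannot be replaced by stationarity. Let $n=1$, and let $h_t^2$ be constant in time, equal to $\ell^{-2}$ with probability $1/\ell$ and to $2$ otherwise. Then $\mathsf E[\mathcal T]\ge\ell$. Stopping at time $2\ell$ in the first case and at time $1$ in the second gives variance at most $1$ and average stopping time at most $3$.

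Our ratios are worst cases over laws, and the hard laws depend on the target accuracy. They do not imply a loss for a fixed regular law as the target tends to zero. Two questions remain open. One is the exact value of $\kappa_d^\circ$ when $\tau$ is small, in particular for the trace. The other is a characterization for general $f$ when $d<n$, where Theorem 2 supplies only the upper bound.

## V. Conclusions

We have bounded the possible improvement over the conditional sequential estimator under i.i.d. regressors and Gaussian noise. Over all dimensions and network sizes, the sharp factors are $2$ for the trace and $9/4$ for the Frobenius norm. For the spectral norm the factor grows like $\log n/\log\log n$. With $n$ observations per time step, a single index determines the factor for every monotone norm, up to absolute constants. As this index grows, the conditional rule has asymptotically the best worst-case ratio among all universal estimators.

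## Appendix: Proof of Lemma 4

Replace $P_i$ by $M^{-1/2}P_iM^{-1/2}$, and $f(A)$ by $f(M^{1/2}AM^{1/2})$. This changes neither $f(B_k)$ nor $\nu_q$. We may thus assume $M=I$ and $f(I)\le1$.

**Step 1: a weight that controls $f$ on projections.** Following the extremal argument of [10], we construct $Z\succeq0$ such that
$$\operatorname{Tr}Z\le3q\nu_q,\qquad f(\Pi)^q\le\operatorname{Tr}(Z\Pi)\ \text{ for every orthogonal projection }\Pi. \tag{12}$$

Let $\nu\le\nu_q$ be the supremum of $\sum_jf(A_j)^q$ over finite positive semidefinite families with $\sum_jA_j\preceq I$. Choose such a family with $a_j=f(A_j)>0$ and $\sum_ja_j^q\ge\nu-1/n$. By (2), there are $L_j\in\mathcal L$ with $\operatorname{Tr}(L_jA_j)=a_j$.

Given $\Pi$, set $A_j'=(I-\Pi)A_j(I-\Pi)$. Then $\Pi+\sum_jA_j'\preceq I$. Since $\operatorname{Tr}(L_j\Pi A_j\Pi)\ge0$,
$$f(A'_j)\ge\operatorname{Tr}(L_jA_j')\ge a_j-\operatorname{Tr}\big(\Pi(A_jL_j+L_jA_j)\big).$$
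Using $x^q\ge a^q+qa^{q-1}(x-a)$, we obtain
$$\nu\ge f(\Pi)^q+\sum_jf(A_j')^q\ge f(\Pi)^q+\nu-\frac1n-q\sum_ja_j^{q-1}\operatorname{Tr}\big(\Pi(A_jL_j+L_jA_j)\big).$$
A nonzero projection has trace at least $1$. The second inequality of (12) therefore holds with
$$Z=\frac In+q\sum_ja_j^{q-1}(A_jL_j+L_jA_j).$$
Applying it to rank-one projections shows that $Z\succeq0$. Finally, $\operatorname{Tr}Z\le1+2q\nu\le3q\nu_q$.

**Step 2: subspaces on which $B_k$ is small.** Let $z_1\ge\dots\ge z_n$ be the eigenvalues of $Z$, and put $z_{n+1}=0$. Let $\mathcal V_i$ be the span of the first $i$ eigenvectors. For $x>0$, let $c_i(x)$ count the eigenvalues that are at least $x$ in the compression of $B_k$ to $\mathcal V_i$.

The variational formula for the parallel sum reads
$$v^TB_kv=k\min\Big\{\sum_{l=1}^kv_l^TP_lv_l:\ \sum_{l=1}^kv_l=v\Big\}.$$
Restricting the $v_l$ to $\mathcal V_i$ shows that the compression of $B_k$ is dominated by the harmonic mean of the compressions of the $P_l$. Each compression of $P_l$ has mean equal to the $i\times i$ identity. Lemma 3 with $r=k$ thus gives
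$$\mathsf E[c_i(x)]\le i\,x^{-k}. \tag{13}$$

On $\mathcal V_i$, the quadratic form $x\|v\|^2-v^TB_kv$ has exactly $i-c_i(x)$ positive eigenvalues. Any subspace of $\mathcal V_i$ on which the form is positive definite extends to such a subspace of dimension $i-c_i(x)$. To see this, apply Sylvester's law of inertia to its orthogonal complement with respect to the form.

Extending successively for $i=1,\dots,n$, we obtain a subspace $\mathcal F(x)$ such that
$$v^TB_kv\le x\|v\|^2\ \text{ on }\mathcal F(x),\qquad \dim(\mathcal F(x)\cap\mathcal V_i)\ge i-c_i(x)\ \text{ for all }i. \tag{14}$$
For $x>\|B_k\|_\infty$, this subspace is $\mathbb R^n$.

Put $x_0=(6q\nu_q)^{1/k}$ and $x_j=2^jx_0$. For $j\ge0$, let $\Pi_j$ be the orthogonal projection with kernel $\bigcap_{l\ge j}\mathcal F(x_l)$. These projections decrease and are eventually zero.

By (14), the compression of $\Pi_j$ to $\mathcal V_i$ has rank, and hence trace, at most $\sum_{l\ge j}c_i(x_l)$. Moreover, $Z$ is the sum of the projections onto the $\mathcal V_i$ with weights $z_i-z_{i+1}\ge0$. Therefore
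$$f(\Pi_j)^q\le\operatorname{Tr}(Z\Pi_j)\le b_j:=\sum_{l\ge j}\sum_{i=1}^n(z_i-z_{i+1})\,c_i(x_l).$$
From (12) and (13),
$$\mathsf E[b_j]\le\operatorname{Tr}Z\sum_{l\ge j}x_l^{-k}\le2^{-jk}. \tag{15}$$

**Step 3: summation over the levels.** Set $\Pi_{-1}=I$, $b_{-1}=1$ and $\Delta_j=\Pi_{j-1}-\Pi_j$ for $j\ge0$. The $\Delta_j$ are orthogonal projections that sum to $I$, and the range of $\Delta_j$ lies in $\mathcal F(x_j)$.

Let $\gamma=2^{-\epsilon/2}$ and $w_j=(1-\gamma)\gamma^j$, so that $\sum_jw_j=1$. The triangle and Cauchy–Schwarz inequalities give, for every $v$,
$$v^TB_kv\le\Big(\sum_j\sqrt{x_j}\,\|\Delta_jv\|\Big)^2\le\sum_j\frac{x_j}{w_j}\|\Delta_jv\|^2 .$$
Since $\Delta_j\preceq\Pi_{j-1}$, it follows that
$$f(B_k)\le\sum_{j\ge0}\frac{x_j}{w_j}\,b_{j-1}^{1/q}.$$
The right side depends only on the counts $c_i(x_l)$, so no measurable choice of subspaces is needed.

By (15), Jensen's inequality and $k/q\ge1+\epsilon$, we have $x_j\mathsf E[b_{j-1}^{1/q}]\le4x_0\gamma^{2j}$ for $j\ge1$. The same bound is immediate for $j=0$. Hence
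$$\mathsf E[f(B_k)]\le\frac{4x_0}{(1-\gamma)^2}\le\frac{64\,x_0}{\epsilon^2},$$
because $1-2^{-\epsilon/2}\ge\epsilon/4$ for $0<\epsilon\le1$. ∎
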